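# An Elementary Proof of the Pareto Frontier for Experimental Design under Linear Trends

Claude

*Autonomous unpublished manuscript*

## Abstract

When treatment outcomes drift linearly in time, an experimenter must trade welfare during the experiment against the accuracy of the estimated effect. Simchi-Levi, Wang and Zheng identified this trade-off: under a regret budget $T^\beta$, the best estimation error is of order $T^{-\beta/4}$. We give an elementary proof. Our design assigns treatments by comparing one running sum with a square-root boundary. Its analysis needs only scalar Chernoff bounds and a variance computation, with no ridge regression, confidence ellipsoids or eigenvalue estimates. The original theorem also asserts that the optimistic design L-EOFU($\alpha$) attains the frontier for every $\alpha\ge1/4$. We give a short proof of this assertion for $\alpha\ge2/7$ and show that it is false for smaller $\alpha$. Our design attains the entire frontier.

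## 1 Introduction

Clinical trials and online experiments often run long enough for the effect under study to change. A drug may weaken as resistance spreads, and a new product feature may lose its novelty. The experimenter then wants to learn both the level and the trend of the effect, without giving too many units the inferior treatment. A trend sharpens the conflict between these goals, because one wrong assignment at time $t$ can cost an amount proportional to $t$.

Simchi-Levi, Wang and Zheng [11] formulate this problem for two treatments with linear trends. Their main theorem [11, Theorem 5] makes two assertions.

1. Among designs with worst-case regret $\widetilde{\mathcal O}(T^\beta)$, where $\beta\ge1/2$, the minimax estimation error is $\widetilde\Theta(T^{-\beta/4})$. The range $\beta\le2$ is implicit, since regret is always $\mathcal O(T^2)$.
2. For $\alpha\ge1/4$, their design L-EOFU($\alpha$) has regret $\widetilde{\mathcal O}(T^{2\alpha})$, so its error rate $T^{-\alpha/2}$ cannot be improved.

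They obtain the upper bound in the first assertion from the second. This route treats the experiment as a linear bandit with unbounded features. It relies on self-normalized confidence sets and on controlling the smallest eigenvalue of an adaptively built Gram matrix. In this paper, we ask *how little is needed to establish the frontier*. It turns out that the trend need not be estimated at all while treatments are being assigned.

### 1.1 Main results and contribution

**A simpler proof of the frontier.** Our design keeps a running sum $X$ of measured treatment differences. It takes another measurement whenever $|X|$ lies within a square-root boundary, and otherwise it plays the arm favored by $X$. Measurements are cheap because their cost is essentially recorded in $X$ itself. Mistakes are rare because they require a random walk with negative drift to stay ahead of a rising boundary. These two observations give regret $\mathcal O(T^{2\alpha}+\sqrt{T\log T})$ with error $\mathcal O(T^{-\alpha/2})$. Together with a two-point lower bound, they prove the first assertion in full (Theorem 3). Appendix A contains the complete argument.

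**The exact range of the second assertion.** We prove that L-EOFU($\alpha$) has regret $\widetilde{\mathcal O}(T^{2\alpha})$ if and only if $\alpha\ge2/7$ (Theorem 4). At $\alpha=1/4$, its worst-case regret is $\widetilde\Theta(T^{5/8})$. Thus the only part of the original theorem that we do not prove is false, and L-EOFU cannot establish the frontier for $1/2\le\beta<4/7$. The proof of the frontier does not use this result.

### 1.2 Literature Review

**Regret and inference.** The closest work is [11]. The model, the rate, the initial exploration phase and the idea of the lower bound all come from there. Our theorem numbers and comparisons refer to that conference paper and its account of the proofs. We did not have the full text of the journal version [12] and make no claim about its statements. The stationary trade-off is studied in [10], and [9] treats a related trade-off under Hölder-smooth drift.

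**Sequential trials and change detection.** The ingredients of our design have classical antecedents. Treatment orders that cancel a trend appear in [6]. The designs of [13] and [2] sample both arms until a cumulative difference crosses a boundary, and then commit. Our design resumes sampling when the boundary catches up. This resembles the data-efficient CuSum rule of [5], which skips observations for a time proportional to an undershoot. For bounded rewards, regret $\widetilde{\mathcal O}(\sqrt T)$ against one change of the best arm also follows from [3]. Here both the rewards and their differences are unbounded.

**Linear bandits.** Optimistic linear bandit algorithms go back to [4], and L-EOFU builds on [1]. Our treatment of L-EOFU uses the confidence bound and determinant argument of [1]. It also uses the known idea of counting the rounds with large confidence width (see, e.g., [8, Exercise 19.3] and [7]).

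## 2 Experimental Design with Linear Trends

### 2.1 Formulation

We use the model of [11]. There are two arms and $T\ge8$ rounds. Playing arm $a$ at time $t$ yields
$$r_t=\mu_a(t)+\varepsilon_{a,t},\qquad \mu_a(t)=\theta_a^\top\phi(t),\qquad \phi(t)=(1,t)^\top,\qquad \|\theta_a\|_2\le S .$$
The noise is independent across rounds. For each arm it is identically distributed, centered and $\sigma_a^2$-sub-Gaussian, meaning that $\mathbb E e^{\lambda\varepsilon_{a,t}}\le e^{\lambda^2\sigma_a^2/2}$ for all real $\lambda$, where $\sigma_a\le\sigma_0$. The horizon $T$ and the constants $S,\sigma_0>0$ are known. Let $\mathcal E_1$ be the set of all such instances $\nu$.

The dynamic treatment effect is $\theta_\nu=\theta_1-\theta_2=(u,v)^\top$. We write
$$\Delta(t)=\mu_1(t)-\mu_2(t)=u+vt,\qquad |u|,|v|\le2S .$$
A policy $\pi$ chooses the arm $A_t$ from past observations. Its regret is $\mathcal R^\pi_\nu(T)=\sum_{t\le T}(\max_a\mu_a(t)-\mu_{A_t}(t))$. Under any policy, the first $k\ge3$ rounds cost at most
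$$\sum_{t\le k}2S(1+t)\le2Sk^2. \tag{1}$$
The class $\Pi_\beta$ consists of the policies with $\sup_{\nu\in\mathcal E_1}\mathbb E\mathcal R_\nu^\pi(T)=\widetilde{\mathcal O}(T^\beta)$. Tildes hide powers of $\log T$, and implied constants may depend on $S$ and $\sigma_0$.

### 2.2 Design of Experiments with a Running Sum

Divide time into $m=\lceil T/4\rceil$ blocks, where block $i$ consists of rounds $4i-3,\dots,4i$. The experiment stops at round $T$. In the analysis we let the last block finish, which can only increase regret.

To *probe* block $i$ is to play the arms in the order $1,2,2,1$ and record
$$Y_i=\tfrac12(r_{4i-3}-r_{4i-2}-r_{4i-1}+r_{4i})=d_i+\xi_i,\qquad d_i=\Delta(4i-\tfrac32).$$
The mean is $d_i$ because both arms are played at the same average time. The noise $\xi_i$ is the corresponding combination of four variables $\varepsilon_{a,t}$, and is defined whether or not the block is probed. It is centered, $\sigma_0^2$-sub-Gaussian and independent of all earlier blocks.

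---

**Algorithm 1: Running Sum, RS($\alpha$)**

**Input:** $\alpha\in(0,1]$, $T$, $S$, $\sigma_0$.

**Initialization:** $n=2\max\{1,\lfloor T^\alpha/8\rfloor\}$, $\;b=\sigma_0\sqrt{6\log T}$, $\;M=2S+b$, $\;X=0$.

**Phase 1.** Probe blocks $1,\dots,n-1$.

**Phase 2.** For $i=n,\dots,m$:

- If $|X|>M\sqrt i$, play arm 1 throughout the block if $X>0$, and arm 2 otherwise.
- If $|X|\le M\sqrt i$, probe the block and set $X\leftarrow X+Y_i$. If moreover $|Y_i|>M$, *commit*: leave the loop, and play arm 1 in all remaining rounds if $Y_i>0$, and arm 2 otherwise.

**Output:** the intercept and slope $\hat\theta=(\hat u,\hat v)^\top$ of the line through $(n+\frac12,\bar Y_1)$ and $(3n+\frac12,\bar Y_2)$. Here $\bar Y_1$ and $\bar Y_2$ are the averages of the first and second halves of $Y_1,\dots,Y_n$.

---

Block $n$ is always probed and $4n\le T$, so the output is well defined. Note also that $T^\alpha/8\le n\le2T^\alpha$. The estimator depends only on two averages of independent observations, which gives the following guarantee.

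**Theorem 1.** *For every $\nu\in\mathcal E_1$, we have $\mathbb E\|\hat\theta-\theta_\nu\|_1\le12\sigma_0T^{-\alpha/2}$. For $\epsilon\in(0,1)$, with probability at least $1-\epsilon$, the error is at most $17\sigma_0T^{-\alpha/2}\sqrt{\log(4/\epsilon)}$.*

To see how Phase 2 follows a change of the best arm, suppose that arm 1 starts ahead and its advantage shrinks. Each probe then adds less to $X$, so the boundary catches up sooner and probes become more frequent. After the means cross, the probes drive $X$ to the lower boundary, and the design switches to arm 2. Commitment handles the case in which the gap grows so large that further probes would be expensive.

**Theorem 2.** *For every $\nu\in\mathcal E_1$ and $\alpha\in(0,1]$,*
$$\mathbb E\mathcal R_\nu^{\mathrm{RS}(\alpha)}(T)\le32S(n^2+1)+368M\sqrt m=\mathcal O\big(T^{2\alpha}+\sqrt{T\log T}\big).$$

The first term pays for the initial probes and dominates when $\alpha>1/4$. We have not optimized the constants.

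### 2.3 Optimality of the Design

The matching lower bound rests on an observation from [11]. When the gap grows linearly, $N$ plays of the inferior arm cost at least order $N^2$. A regret budget $B$ therefore buys only about $\sqrt B$ observations of that arm.

**Lemma 1.** *Suppose that $\sup_\nu\mathbb E\mathcal R^\pi_\nu(T)\le B$, and put $\eta=\min\{S,\sigma_0(S/(2B))^{1/4}\}$. For every estimator $\hat\theta$ and every $x\in(0,1/2]$,*
$$\sup_{\nu\in\mathcal E_1}\mathbb P^\pi_\nu\big(\|\hat\theta-\theta_\nu\|_1\ge x\eta\big)\ge\frac{1-x}2 .$$
*In particular, $\sup_\nu\mathbb E^\pi_\nu\|\hat\theta-\theta_\nu\|_1\ge\eta/8$.*

**Theorem 3 (Pareto Optimal Design).** *Let $1/2\le\beta\le2$. The design RS($\beta/2$) belongs to $\Pi_\beta$ and has worst-case expected error $\mathcal O(T^{-\beta/4})$. Every policy in $\Pi_\beta$, with any estimator, has worst-case expected error $\widetilde\Omega(T^{-\beta/4})$. That is,*
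$$\inf_{\hat\theta,\ \pi\in\Pi_\beta}\ \sup_{\nu\in\mathcal E_1}\mathbb E_\nu^\pi\|\hat\theta-\theta_\nu\|_1=\widetilde\Theta(T^{-\beta/4}).$$

*Proof.* Apply Theorems 1 and 2 with $\alpha=\beta/2$, and Lemma 1 with $B=\widetilde{\mathcal O}(T^\beta)$. ∎

The frontier runs from regret $\widetilde{\mathcal O}(\sqrt T)$ with error $T^{-1/8}$ to regret $T^2$ with error $T^{-1/2}$. For $\beta>2$ the optimal error remains $\Theta(T^{-1/2})$, because (1) allows us to apply Lemma 1 to every policy with $B=2ST^2$.

### 2.4 Optimality of L-EOFU

We now turn to the second assertion. We recall Algorithm 1 of [11], with the choices made there: ridge parameter 1 and $\delta=1/T$. Write $\|z\|_A=\sqrt{z^\top Az}$, and assume that $k=\lceil T^\alpha\rceil\ge4$.

In rounds $t\le k$, L-EOFU($\alpha$) plays arm 1 at odd times and arm 2 at even times. It estimates $\theta_\nu$ by the difference of the two ordinary least squares fits to these rounds. For $t>k$ it computes
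$$V_{a,t}=I+\sum_{s<t:\,A_s=a}\phi(s)\phi(s)^\top,\qquad \tilde\theta_{a,t}=V_{a,t}^{-1}\sum_{s<t:\,A_s=a}r_s\phi(s),$$
$$w_a(t)=\|\phi(t)\|_{V_{a,t}^{-1}},\qquad \gamma_{a,t}(\delta)=S+\sigma_a\sqrt{2\log\big(2\det(V_{a,t})^{1/2}/\delta\big)},$$
and plays an arm maximizing the index $U_a(t)=\tilde\theta_{a,t}^\top\phi(t)+\gamma_{a,t}(1/T)\,w_a(t)$.

**Theorem 4.** *Fix $\alpha\in(0,1]$. L-EOFU($\alpha$) has worst-case expected error $\mathcal O(T^{-\alpha/2})$ and worst-case expected regret $\widetilde{\mathcal O}(T^{2\alpha}+T^{1-3\alpha/2})$. If $\alpha<2/7$, its worst-case expected regret is $\Omega(T^{1-3\alpha/2})$. Hence L-EOFU($\alpha$) belongs to $\Pi_{2\alpha}$ if and only if $\alpha\ge2/7$, and in that case it is Pareto optimal by Theorem 3.*

The term $T^{1-3\alpha/2}$ can come from a single round. After exploration, the slope of an idle arm is uncertain by about $k^{-3/2}$. Its index may first overtake the other index near time $T/2$, when the true gap has grown to about $Tk^{-3/2}$. For $\alpha<2/7$, this also contradicts the regret bounds for L-EOFU in [11, Theorems 2 and 4]. The minimax regret bound $\widetilde{\mathcal O}(\sqrt T)$ stated there remains correct, by our Theorem 2.

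## 3 Discussion

The regret analysis uses linearity in three places. The order $1,2,2,1$ cancels the common trend. The gap is monotone, so the times at which it exceeds a given level form an interval. Finally, the gap at one time, together with the bounded intercept, controls the gap at comparable later times. Polynomial trends or more arms would require further work.

Like L-EOFU, our design needs $T$, $S$ and a noise bound as inputs. It is built for worst-case regret, and we make no instance-dependent claim. The counterexample in Theorem 4 uses a control arm with a deterministic outcome, which $\mathcal E_1$ permits. It does not determine the expected regret of L-EOFU over smaller classes, such as Gaussian noise of a fixed positive variance.

## 4 Conclusion

A running sum and a square-root boundary suffice to attain the optimal trade-off between regret and estimation error under linear trends. This gives a scalar, self-contained proof of the frontier of [11] over its whole range. The original optimistic design attains the frontier exactly when its exploration exponent is at least $2/7$.

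## Appendix A: Proofs for the Pareto Frontier

### A.1 Proof of Theorem 1

The errors $e_1=\bar Y_1-\Delta(n+\frac12)$ and $e_2=\bar Y_2-\Delta(3n+\frac12)$ are centered and $(2\sigma_0^2/n)$-sub-Gaussian. By construction,
$$\hat v-v=\frac{e_2-e_1}{2n},\qquad \hat u-u=e_1-(n+\tfrac12)(\hat v-v).$$
Since $n\ge2$, this gives $\|\hat\theta-\theta_\nu\|_1\le2|e_1|+|e_2|$. Each $|e_j|$ has mean at most $\sigma_0\sqrt{2/n}$, and exceeds $2\sigma_0\sqrt{\log(4/\epsilon)/n}$ with probability at most $\epsilon/2$. Both claims now follow from $n\ge T^\alpha/8$. ∎

### A.2 Proof of Theorem 2

Let $\mathcal G$ be the event that $|\xi_i|\le b$ for all $i\le m$. It fails with probability at most $2mT^{-3}\le T^{-2}$. By (1) and $4m\le2T$, its complement contributes at most $8S$ to the expected regret. Also by (1), the first $n$ blocks cost at most $32Sn^2$.

Let $X_i$ be the value of $X$ at the start of block $i$, with $X$ held constant after a commitment. Call a block $i>n$ *active* if no commitment was made before it. Call it a *mistake* if it is active, is not probed, and satisfies $X_id_i<0$.

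**Step 1: commitment is correct, and until then the gap is bounded.** On $\mathcal G$, a probe with $Y_j>M$ has $d_j>2S\ge\Delta(0)$. So $\Delta$ is increasing, and it is positive after block $j$. The case $Y_j<-M$ is symmetric. Hence on $\mathcal G$ there is no regret after a commitment.

Now let $i$ be active, and let $j\ge n$ be the last probe before it. Since $|X_j|\le M\sqrt j$ and $|Y_j|\le M$, on every sample path
$$|X_i|\le M(\sqrt j+1)\le M(\sqrt i+1). \tag{2}$$
As $\sqrt j+1\le\sqrt{4j}$, the next probe after $j$ is due by block $4j$, so $i\le4j$. Using $j\ge2$, linearity gives
$$d_i=\rho d_j+(1-\rho)u,\qquad \rho=\frac{4i-3/2}{4j-3/2}\in[1,5].$$
On $\mathcal G$ we have $|d_j|\le M+b$, and therefore
$$|d_i|\le5(M+b)+8S\le10M\qquad\text{for every active } i. \tag{3}$$

At most one block contains both positive and negative values of $\Delta$. There $|\Delta|\le3|v|\le6S$, so that block costs at most $24S$. Any other active block costs at most $4|d_i|$ if it is a probe or a mistake, and nothing otherwise. It remains to sum $|d_i|$ over probes and mistakes.

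**Step 2: the probes telescope.** The blocks $i>n$ split into two deterministic intervals, according to whether $d_i>0$. Let $P$ be the set of probes in one of these intervals. If $P$ is nonempty, with first element $p$ and last element $q$, then
$$\sum_{i\in P}Y_i=X_q+Y_q-X_p .$$
Both $p$ and $q$ are probes, so $|X_p|,|X_q|\le M\sqrt m$. On $\mathcal G$, (3) gives $|Y_q|\le11M$, and hence
$$\sum_{i\in P}|d_i|=\Big|\sum_{i\in P}d_i\Big|\le2M\sqrt m+11M+\Big|\sum_{i\in P}\xi_i\Big| .$$
Whether $i\in P$ is decided before block $i$. The variables $\xi_i\mathbf 1\{i\in P\}$ are therefore centered and uncorrelated, so the last term has mean at most $\sigma_0\sqrt m\le M\sqrt m$. Adding the two intervals,
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{\text{probes } i>n}|d_i|\Big]\le28M\sqrt m. \tag{4}$$

**Step 3: a mistake must outrun the boundary.** For $g>0$, let $N(g)$ be the number of mistakes with $d_i<-g$. The set $J=\{i: n<i\le m,\ d_i<-g\}$ is a deterministic interval. If it is empty, then $N(g)=0$. Otherwise let $s$ be its first element, and put $\lambda=2g/\sigma_0^2$. For $j\in J$,
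$$\mathbb Ee^{\lambda(d_j+\xi_j)}\le e^{-\lambda g+\lambda^2\sigma_0^2/2}=1 .$$
In block $j$ the sum $X$ changes by either $0$ or $d_j+\xi_j$, and the choice is made beforehand. Successive conditioning gives $\mathbb Ee^{\lambda(X_i-X_s)}\le1$ for all $i\in J$.

If $i\in J$ is a mistake, then $X_i>M\sqrt i$ and $s$ is active. By (2),
$$X_i-X_s>M(\sqrt i-\sqrt s-1)\ge M\Big(\frac{i-s}{2\sqrt m}-1\Big).$$
Apply Markov's inequality to $e^{\lambda(X_i-X_s)}$ and sum over $i\in J$:
$$\mathbb EN(g)\le1+\int_0^\infty\min\Big\{1,\ e^{-\lambda M(y/(2\sqrt m)-1)}\Big\}\,dy\le3\sqrt m+\frac{\sigma_0^2\sqrt m}{gM}.$$

On $\mathcal G$, (3) shows that the sum of $|d_i|$ over mistakes with $d_i<0$ equals $\int_0^{10M}N(g)\,dg$. Using $N(g)\le m$ for $g\le M/\sqrt m$, this integral has mean at most
$$M\sqrt m+30M\sqrt m+\frac{\sigma_0^2\sqrt m}{M}\log(10\sqrt m)\le32M\sqrt m,$$
because $M^2\ge6\sigma_0^2\log T\ge\sigma_0^2\log(10\sqrt m)$. Mistakes with $d_i>0$ are symmetric, so
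$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{\text{mistakes}}|d_i|\Big]\le64M\sqrt m. \tag{5}$$

By (4) and (5), the expected regret is at most $32Sn^2+8S+24S+4(28+64)M\sqrt m$. ∎

### A.3 Proof of Lemma 1

Give both arms $\mathcal N(0,\sigma_0^2)$ noise, and let $\theta_1=(0,S)^\top$. In instance $\nu$ take $\theta_2=0$. In instance $\nu'$ take $\theta_2=(-h,0)^\top$, where $h=2x\eta\le S$.

Let $N$ be the number of plays of arm 2. Under $\nu$, the regret is at least $S(1+\dots+N)\ge SN^2/2$. Jensen's inequality gives $\mathbb E_\nu N\le\sqrt{2B/S}$.

By the chain rule, the relative entropy between the two laws of the history is $\mathrm{KL}(\mathbb P_\nu\|\mathbb P_{\nu'})=h^2\,\mathbb E_\nu N/(2\sigma_0^2)$. Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, then gives
$$\mathrm{TV}(\mathbb P_\nu,\mathbb P_{\nu'})\le\frac{h}{2\sigma_0}\Big(\frac{2B}S\Big)^{1/4}\le x .$$
Since $\|\theta_\nu-\theta_{\nu'}\|_1=2x\eta$, no estimate lies at distance less than $x\eta$ from both. Hence
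$$\mathbb P_\nu(\|\hat\theta-\theta_\nu\|_1\ge x\eta)+\mathbb P_{\nu'}(\|\hat\theta-\theta_{\nu'}\|_1\ge x\eta)\ge1-x .$$
This proves the first claim. Taking $x=1/2$ proves the second. ∎

## Appendix B: Proof of Theorem 4

**Exploration and estimation.** Let $G=\sum_s\phi(s)\phi(s)^\top$, where $s$ ranges over either the odd or the even times up to $k$. There are $q\ge\max\{2,2k/5\}$ such times, with mean $c\le q+1$ and variance $(q^2-1)/3$. Thus
$$\|(x,y)\|^2_{G^{-1}}=\frac{x^2}q+\frac{3(y-cx)^2}{q(q^2-1)} .$$
This is at most $10/q$ at $(1,0)$ and at most $4/q^3$ at $(0,1)$. By the triangle inequality,
$$\|(x,y)\|_{G^{-1}}\le5|x|k^{-1/2}+8|y|k^{-3/2}. \tag{6}$$
Each least squares fit is unbiased, with covariance at most $\sigma_0^2G^{-1}$. So the expected estimation error is at most $14\sigma_0/\sqrt k$. Since $V_{a,t}$ dominates the corresponding $G$, (6) also gives
$$w_a(t)\le W:=3+8Tk^{-3/2}\qquad(k<t\le T).$$

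**Confidence bounds.** For $\delta\in(0,1)$, let $\mathcal C(\delta)$ be the event that
$$|\tilde\theta_{a,t}^\top\phi(t)-\mu_a(t)|\le\gamma_{a,t}(\delta)w_a(t)\qquad\text{for both arms and all } k<t\le T.$$
We recall the argument of [1] that $\mathbb P(\mathcal C(\delta))\ge1-\delta$. Fix an arm, and write $V=V_{a,t}$ and $Z=\sum_{s<t:\,A_s=a}\varepsilon_{a,s}\phi(s)$. If $\sigma_a=0$, then $Z=0$. Otherwise, average the supermartingales $\exp(z^\top Z/\sigma_a-z^\top(V-I)z/2)$ over $z\sim\mathcal N(0,I)$. The result is the nonnegative supermartingale
$$\det(V)^{-1/2}\exp\big(\|Z\|_{V^{-1}}^2/(2\sigma_a^2)\big),$$
which starts at 1. By Ville's maximal inequality, it stays below $2/\delta$ with probability at least $1-\delta/2$, and then $\|Z\|_{V^{-1}}\le\gamma_{a,t}(\delta)-S$. The claim follows from $\tilde\theta_{a,t}-\theta_a=V^{-1}(Z-\theta_a)$, the bound $\|\theta_a\|_{V^{-1}}\le S$, Cauchy–Schwarz, and a union bound over the arms.

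For $t\le T+1$ we have $\operatorname{tr}V_{a,t}\le2T^3$, so $\det V_{a,t}\le T^6$. Hence $\gamma_{a,t}(\delta)\le\Gamma:=S+\sigma_0\sqrt{2\log(2T^5)}$ whenever $\delta\ge T^{-2}$.

**Regret upper bound.** For $t>k$, put $w_t=w_{A_t}(t)$ and $z_t=\min\{1,w_t\}$. On $\mathcal C(1/T)$ we have $0\le U_a(t)-\mu_a(t)\le2\Gamma w_a(t)$, so round $t$ costs at most $2\Gamma w_t$. That round multiplies $\det V_{1,t}\det V_{2,t}$ by $1+w_t^2$. Therefore
$$\sum_{t>k}z_t^2\le\sum_{t>k}\log_2(1+w_t^2)\le L:=12\log_2T .$$
Since $w_t\le z_t+Wz_t^2$, Cauchy–Schwarz gives $\sum_{t>k}w_t\le\sqrt{TL}+WL$.

The event $\mathcal C(T^{-2})\setminus\mathcal C(1/T)$ has probability at most $1/T$. On it, $|U_a(t)-\mu_a(t)|\le2\Gamma W$, so each round $t>k$ costs at most $4\Gamma W$. By (1), the complement of $\mathcal C(T^{-2})$ contributes at most $2S$. Altogether, the expected regret is at most
$$2Sk^2+2\Gamma(\sqrt{TL}+WL)+4\Gamma W+2S=\widetilde{\mathcal O}(T^{2\alpha}+T^{1-3\alpha/2}),$$
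where we used $\max\{2\alpha,1-3\alpha/2\}\ge4/7>1/2$.

**Regret lower bound.** Fix $\alpha<2/7$ and let $T$ be large. Let arm 2 always return 0, so that $\theta_2=0$. Its noise is $\sigma_2^2$-sub-Gaussian for whatever value $\sigma_2$ is supplied to the design.

The quantities $V=V_{2,k+1}$ and $\gamma=\gamma_{2,k+1}(1/T)\in[S,\Gamma]$ are deterministic and do not depend on $\theta_1$. Put $\kappa=\|(0,1)\|_{V^{-1}}$. From $(V^{-1})_{22}\ge1/V_{22}\ge k^{-3}$ and (6),
$$k^{-3/2}\le\kappa\le8k^{-3/2}.$$
Give arm 1 any admissible noise, and set
$$\theta_1=(S/2,\ \gamma\kappa-S/T)^\top .$$
Since $\gamma\kappa\to0$, we have $\|\theta_1\|_2\le S$ for large $T$.

Up to and including the first play of arm 2 after round $k$, its index is $U_2(t)=\gamma\|\phi(t)\|_{V^{-1}}$. By (6), this differs from $\gamma\kappa t$ by at most $5\Gamma k^{-1/2}=o(1)$. Thus, uniformly over those rounds,
$$U_2(t)-\mu_1(t)=S\Big(\frac tT-\frac12\Big)+o(1). \tag{7}$$

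Work on $\mathcal C(1/T)$. Since $U_1(t)\ge\mu_1(t)$, (7) shows that arm 2 is not played in $(k,T/4]$. Suppose that it is not played in $(k,T)$. Then arm 1 has been played at every odd time before $T$, and (6), with $T-1$ in place of $k$, gives $w_1(T)=\mathcal O(T^{-1/2})$. Hence $U_1(T)\le\mu_1(T)+o(1)<U_2(T)$ by (7), and arm 2 is played at time $T$.

So, with probability at least $1-1/T$, arm 2 is played at some time $t\in(T/4,T]$. That round alone costs
$$\mu_1(t)\ge\frac{\gamma\kappa T}4-\frac S2\ge\frac{S\,T\,k^{-3/2}}4-\frac S2=\Omega(T^{1-3\alpha/2}).$$
Finally, $1-3\alpha/2>2\alpha$ exactly when $\alpha<2/7$. ∎
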